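# Generalized BART Is Not Minimax in Average Hellinger Distance for Monotone Regression on Lattices of Dimension Three or More

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized BART (G-BART) models an exponential family response through a sum of Bayesian trees. Saha (2023) states that, for a coordinatewise monotone function of $q$ covariates, its posterior concentrates at rate $n^{-1/(q+2)}\sqrt{\log n}$ in average Hellinger distance. This exponent is minimax for that loss, but we show that G-BART does not attain it when $q\ge3$. We assume a lattice design, fixed $q$, any fixed number of trees, and regular one-parameter response families and step-height densities. Gaussian, binary and Poisson responses with Gaussian or Laplace heights are included. For $q\ge 3$ and both tree priors of Saha (2023), the worst-case rate is $n^{-1/(2q)}$ up to logarithms. For the original BART prior the exponent is at most $4/(5q+6)$. The lower bounds also hold, along a subsequence, at a Baire-generic fixed monotone function. The main tool is a lower bound on the dimension of a forest that allows arbitrary cancellation between its trees. Fitting independent forests on a fixed grid restores the minimax exponent.

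## 1 Introduction

Bayesian additive regression trees (Chipman et al., 2010) represent an unknown function as a sum of step functions on recursive partitions. For Hölder functions, near-minimax posterior concentration was proved by Ročková and van der Pas (2020) and Ročková and Saha (2019), and extended to anisotropic classes by Jeong and Ročková (2023). Saha (2023) formulated a version for exponential family responses, called G-BART. The theorem in Section 4.2 of that paper gives the rate $n^{-1/(q+2)}\sqrt{\log n}$ for bounded monotone functions.

That theorem is stated for the *average* $H_n$ of the pointwise Hellinger distances, whereas the usual theory concerns their *root mean square* $\bar H_n$. For monotone functions the distinction matters. With Gaussian responses on a lattice and $q\ge3$, the minimax rate in root mean square is $n^{-1/(2q)}$ (Han et al., 2019; Deng and Zhang, 2020), so the stated rate cannot hold for $\bar H_n$. In mean absolute error the minimax rate is $n^{-1/(q+2)}$ (Deng and Zhang, 2020; see also Fokianos et al., 2020). A projected Bayesian histogram attains it (Wang and Ghosal, 2023), and histograms are trees. Thus neither a minimax bound nor an approximation bound contradicts the theorem as written. Its validity depends on which partitions the posterior selects.

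We settle this question for lattice designs, fixed $q$ and any fixed number of trees, under the two regularity assumptions of Section 4.

First, for both tree priors of Saha (2023), the worst-case rate in $H_n$ is $n^{-1/(2q)}$ up to logarithms when $q\ge3$. A posterior draw makes an error of this size at a fixed fraction of all design points. For $q\le2$ the stated exponent is attained.

Second, a weaker penalty on depth does not remove the problem. For $q\geq 3$ we obtain a polynomial loss whenever the splitting probabilities tend to zero with a finite exponential rate, possibly zero. This includes the original BART prior.

Finally, fitting independent forests on the cells of a fixed grid attains both minimax exponents at once. The table lists the worst-case exponents for Gaussian responses and $q\ge3$. A larger exponent means a faster rate.

| | Average $H_n$ | Root mean square $\bar H_n$ |
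|---|---|---|
| Minimax | $1/(q+2)$ | $1/(2q)$ |
| Priors of Saha (2023) | $1/(2q)$ | $1/(2q)$ |
| Original BART prior | between $1/(2q)$ and $4/(5q+6)$ | $1/(2q)$ |
| Forests on a fixed grid | $1/(q+2)$ | $1/(2q)$ |

The example is a staircase with many parallel oblique jumps. One way to fit it is to cut the cube into thin columns and then cut each column at every jump. This uses the same columns for all the jumps, but it breaks the flat regions into small, noisy leaves. The accurate alternative keeps the flat regions in large leaves and resolves each jump separately. We prove that every forest of the second kind needs nearly twice as many parameters. The posterior therefore prefers noisy leaves.

The closest lower bounds for trees have different causes. Castillo and Ročková (2021) prove a logarithmic loss for Bayesian CART in supremum norm. Tan et al. (2022) prove a polynomial loss for single trees on additive functions, and Heo and Jeong (2026) prove one for BART at a rotated ridge function. In the last two results, the truth has low-dimensional structure that the trees cannot exploit. Here the posterior is near-minimax in quadratic loss, and trees that are minimax in the weaker loss lie in the support of the prior.

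Section 2 describes the prior and Section 3 the notion of concentration. Section 4 states the results, Section 5 applies them to particular models, and Section 6 discusses what remains open. Proofs are in the supplementary material.

### 1.1 Notations

Let $m$ be a power of two and $n=m^q$. The design points are $X_i=(i+\frac12\mathbf 1)/m$ for $i\in\{0,\dots,m-1\}^q$. We write $f_i=f(X_i)$, and $|B|$ for the number of design points in $B$. The cells of each k-d partition of this design are congruent, so it is regular in the sense used by Saha (2023).

The class $\mathcal M$ consists of the coordinatewise nondecreasing functions from $[0,1]^q$ to $[0,1]$. Expectation under the true function $f_0$ is $\mathbb E_0$. Limits are taken as $m\to\infty$. The positive constants $c,C$ do not depend on $n$ and may change from line to line.

## 2 The Generalized BART Prior

The responses $Y_i$ are independent with densities $P_{f_0(X_i)}$, where
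$$P_z(y)=h(y)\exp\{\eta(z)y-A(\eta(z))\},\qquad z\in\mathbb R.$$
The family is nondegenerate. The function $\eta$ is continuously differentiable, has $\eta'>0$, and takes values in the interior of the natural parameter space.

Under the prior,
$$f=\sum_{t=1}^T\ \sum_{B\text{ leaf of tree }t}\beta_{tB}\mathbf 1_B,$$
where $T\ge1$ is fixed and the trees are independent. The total number of leaves is denoted by $L$.

### 2.1 Prior on partitions

Only cuts that leave design points on both sides are allowed. We consider two kinds of prior.

**Branching prior.** A node of depth $d$ with at least two design points is split with probability $p_d$. The direction is uniform among the available directions, and the cut is uniform among the available positions. We assume $0<p_0\le1$, $0<p_d<1$ for $d\ge1$, and
$$p_d\to0,\qquad d^{-1}\log_2(1/p_d)\to\kappa\in[0,\infty).$$
The choice $p_d=\alpha^d$ with fixed $\alpha<1/2$, used by Ročková and Saha (2019) and Saha (2023), has $\kappa>1$. The original choice $p_d=\alpha(1+d)^{-b}$ with $b>0$ (Chipman et al., 1998, 2010) has $\kappa=0$.

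**Poisson prior.** A tree has $K$ leaves with probability proportional to $\lambda^K/K!$, for $1\le K\le n$. Given $K$, it is uniform among tree partitions of the design with $K$ nonempty leaves (Denison et al., 1998; Ročková and van der Pas, 2020). For this prior we set $\kappa=1$.

### 2.2 Prior on step heights

Given the partitions, the heights $\beta_{tB}$ are independent with a common density $\pi$ that does not depend on $n$.

## 3 Posterior Concentration

Write $\mathrm{LR}(f)=\prod_iP_{f_i}(Y_i)/P_{f_{0i}}(Y_i)$. The posterior is
$$\Pi(\mathcal B\mid Y)=\frac{\int_{\mathcal B}\mathrm{LR}\,d\Pi}{\int\mathrm{LR}\,d\Pi}.$$
With $H$ the Hellinger distance, the two losses are
$$H_n(f,f_0)=\frac1n\sum_iH(P_{f_i},P_{f_{0i}}),\qquad \bar H_n^2(f,f_0)=\frac1n\sum_iH^2(P_{f_i},P_{f_{0i}}),$$
so that $H_n\le\bar H_n$.

The Hellinger affinity between natural parameters $\eta$ and $\eta_0$ is $\exp\{A(\frac{\eta+\eta_0}2)-\frac12A(\eta)-\frac12A(\eta_0)\}$. It decreases as $\eta$ moves away from $\eta_0$ in either direction. Together with a Taylor expansion, this gives
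$$H(P_z,P_{z_0})\asymp\min(1,|z-z_0|),\qquad z\in\mathbb R,\ z_0\in[0,1].\tag{1}$$

Following Castillo (2008), we call $\varepsilon_n$ a lower bound for the rate if the posterior mass of the ball of radius $\varepsilon_n$ about $f_0$ tends to zero. The standard tool for such bounds is that a set with very small prior mass also has small posterior mass (Ghosal and van der Vaart, 2007, Lemma 1). We apply this tool to a set of partitions, to show that the posterior uses small leaves on a fixed fraction of the design. A separate argument shows that the heights of those leaves must fluctuate.

## 4 Main Results

All the theorems concern the lattice design and the priors of Section 2, with $q$ and $T$ fixed, under the following assumptions.

**Assumption 1.** For some function $c_0$, the quantity $D(y,z)=c_0(y)-\log P_z(y)$ is nonnegative, $\sup_{z\in[0,1]}\mathbb E_zD(Y,z)^2<\infty$, and
$$D(y,z+u)+D(y,z-u)-2D(y,z)\le Cu^2D(y,z)$$
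for all $y$, all $z$ and all $|u|\le1$.

**Assumption 2.** The density $\pi$ is bounded, continuous and positive, and $\pi(b+u)\pi(b-u)\ge e^{-C|u|}\pi(b)^2$ for all $b$ and all $|u|\le1$.

Gaussian and Laplace densities satisfy Assumption 2. Assumption 1 is checked for standard models in Section 5.

### 4.1 An Upper Bound for Monotone Functions

We begin with a Bayesian counterpart of the quadratic risk bound for Dyadic CART of Chatterjee and Goswami (2021). It follows by standard methods, and its role is to show that Theorem 4.3 is sharp.

**Theorem 4.1.** *For every $q\ge1$,*
$$\sup_{f_0\in\mathcal M}\mathbb E_0\,\Pi\left(\bar H_n(f,f_0)>Cn^{-1/\max(q+2,\,2q)}\log^2n\mid Y\right)\to0.$$

*Proof.* See Section C.1.

### 4.2 Lower Bounds for Monotone Functions

Let $q\ge3$ and $Q=2^{q-2}$. Write the points of the grid $G=\{0,\dots,k-1\}^q$ as $(u,x,y)$, where $u$ has $q-2$ coordinates, and put $\rho(u)=\sum_{j=1}^{q-2}2^{j-1}u_j$. For a positive integer $\ell$, define
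$$\phi(u,x,y)=\left\lfloor\frac1\ell\left(\Big\lfloor\frac{x+\rho(u)}Q\Big\rfloor+\Big\lfloor\frac{y+\rho(u)}Q\Big\rfloor\right)\right\rfloor,\qquad N=\frac{k^q}{Q^2\ell}.\tag{2}$$
The staircase $\phi$ is nondecreasing, and $0\le\phi\le2k/\ell$.

A *column* is a set on which $u$ and $\lfloor(x+\rho(u))/Q\rfloor$ are fixed. Cutting $G$ into columns, and each column at the jumps of $\phi$, represents $\phi$ with $(1+o(1))N$ leaves as $k/\ell\to\infty$. Almost all of these leaves have $Q^2\ell$ points. The next lemma shows that avoiding so many long leaves doubles the dimension.

**Lemma 4.2.** *Given $q\ge3$, $T$ and $\zeta>0$, there is $\theta>0$ such that the following holds whenever $\ell\ge1/\theta$ and $k\ge\ell/\theta$. Let $W$ be the span of the leaf indicators of a forest of $T$ trees on $G$. Suppose that*

1. *at most $\theta N$ leaves contain more than $\theta\ell$ points, and*
2. *some $g\in W$ satisfies $\sum_G\min(1,|g-\phi|^2)\le\theta N$.*

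*Then $\dim W\ge(2-\zeta)N$.*

*Proof.* See Section B.

The lemma places no restriction on the heights, so the trees may cancel one another. It leads to our main theorem.

**Theorem 4.3.** *Let $q\ge3$ and $\kappa(q-1)>3/2$, which holds for both priors of Saha (2023). Put $\varepsilon_n=n^{-1/(2q)}(\log n)^{-3}$. There are functions $f_0=f_{0,n}\in\mathcal M$ for which*
$$\mathbb E_0\,\Pi\big(H_n(f,f_0)\le\varepsilon_n\mid Y\big)\to0.\tag{3}$$
*Moreover, for some $c>0$,*
$$\mathbb E_0\,\Pi\big(\#\{i:|f_i-f_{0i}|\ge\varepsilon_n\}\le cn\mid Y\big)\to0.\tag{4}$$

The remaining branching priors also lose a power of $n$.

**Theorem 4.4.** *Let $q\ge3$ and take a branching prior with $\kappa(q-1)\le3/2$. Then*
$$e_*=\frac{4-\kappa(q-2)}{5q+6-2\kappa(q-2)}<\frac1{q+2}.$$
*For every $e>e_*$, there are $f_{0,n}\in\mathcal M$ for which (3) and (4) hold with $\varepsilon_n=n^{-e}$. For the original BART prior, $e_*=4/(5q+6)$.*

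*Proof of Theorems 4.3 and 4.4.* See Section C.2.

The failure also occurs at functions that do not depend on $n$.

**Theorem 4.5.** *In the setting of Theorem 4.3 or Theorem 4.4, with the same $\varepsilon_n$, the set of $f_0\in\mathcal M$ for which*
$$\liminf_{n\to\infty}\mathbb E_0\,\Pi\big(H_n(f,f_0)\le\varepsilon_n\mid Y\big)=0$$
*contains a dense $G_\delta$ subset of $\mathcal M$ in the $L_1$ topology.*

*Proof.* See Section C.3.

**Remark.** Saha (2023) allows $q$ to grow, with $q\lesssim\sqrt{\log n}$. Since Theorem 4.3 holds for each fixed $q\ge3$, a diagonal choice also gives counterexamples in which $q\to\infty$ arbitrarily slowly. The argument in that paper relies on an approximation lemma that bounds the number of leaves from below, while the rate calculation needs an upper bound.

### 4.3 Results on Forests over a Fixed Grid

Let $\sigma\asymp m^{2/(q+2)}$ be a power of two, and divide the lattice into cubes with $\sigma$ points per side. Let $\Pi^{\rm grid}$ place independent G-BART priors on these cubes.

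**Theorem 4.6.** *For every $q\ge1$, the conclusion of Theorem 4.1 holds for $\Pi^{\rm grid}$, and*
$$\sup_{f_0\in\mathcal M}\mathbb E_0\,\Pi^{\rm grid}\left(H_n(f,f_0)>Cn^{-1/(q+2)}\log^{3/2}n\mid Y\right)\to0.$$

*Proof.* See Section C.1.

## 5 Implications

**Continuous Regression.** For $Y\sim\mathcal N(z,1)$, Assumption 1 holds with $D=1+(y-z)^2/2$. Classical BART is therefore already a counterexample. In this model, averaging over the posterior does not restore the rate.

**Corollary 5.1.** *Take $\mathcal N(z,1)$ responses and centered Gaussian heights, and let $\hat f$ be the posterior mean. For the functions $f_{0,n}$ and rates $\varepsilon_n$ of Theorem 4.3 or Theorem 4.4, and all large $n$,*
$$\mathbb E_0\,\frac1n\sum_i|\hat f_i-f_{0i}|\ge\frac{\varepsilon_n}{\log^{q+1}n}.$$

*Proof.* See Section C.4.

**Classification.** For binary responses with the logit or probit link, $-\log P_z(y)$ has a bounded second derivative in $z$. Assumption 1 holds with $D=1-\log P_z(y)$.

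**Count Regression.** For Poisson responses take $D=1+y-\log P_z(y)$. With the softplus link $\Psi(z)=\log(1+e^z)$, we have $0\le\Psi''\le1/4$ and $\Psi'\le\Psi$, so $\partial_z^2D\le1/4+y$. With the log link, the second difference of $D$ is at most $2u^2e^z$. Comparison with the Poisson law of mean $e^z/2$ gives $D\ge e^z/2$. Both links therefore satisfy Assumption 1, and under the priors of Theorem 4.3 they have the same worst-case exponent on $\mathcal M$.

**Positive Responses.** Use the log link and put $t=ye^{-z}$. For the Gamma family with known shape $a$, take $D=a(t-\log t)\ge at/2$. For the inverse Gaussian family with known shape $a$, take $D=a\{(t-1)^2+1\}/(2y)\ge at^2/(4y)$. The second differences are at most $2au^2t$ and $3au^2t^2/y$ respectively, so Assumption 1 holds.

## 6 Discussion

On lattices of dimension $q\ge3$, with a fixed number of trees and the priors of Saha (2023), the best exponent that a theorem for monotone functions can have is $1/(2q)$. Passing from root mean square to average Hellinger distance improves the minimax exponent but leaves that of G-BART unchanged. The cause is the posterior's preference for few leaves: it saves parameters near the jumps by adding variance in the flat regions.

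Our upper and lower bounds differ by logarithmic factors. For the original BART prior we prove a polynomial loss but do not determine the exact exponent. We do not treat random designs, unknown dispersion parameters, or a number of trees that is random or grows with $n$.

## References

Baraud, Y. and Chen, J. (2024). Robust estimation of a regression function in exponential families. *J. Statist. Plann. Inference* 233.

Castillo, I. (2008). Lower bounds for posterior rates with Gaussian process priors. *Electron. J. Stat.* 2.

Castillo, I. and Ročková, V. (2021). Uncertainty quantification for Bayesian CART. *Ann. Statist.* 49.

Chatterjee, S. and Goswami, S. (2021). Adaptive estimation of multivariate piecewise polynomials and bounded variation functions by optimal decision trees. *Ann. Statist.* 49.

Chipman, H., George, E. and McCulloch, R. (1998). Bayesian CART model search. *J. Amer. Statist. Assoc.* 93.

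Chipman, H., George, E. and McCulloch, R. (2010). BART: Bayesian additive regression trees. *Ann. Appl. Stat.* 4.

Deng, H. and Zhang, C.-H. (2020). Isotonic regression in multi-dimensional spaces and graphs. *Ann. Statist.* 48.

Denison, D., Mallick, B. and Smith, A. (1998). A Bayesian CART algorithm. *Biometrika* 85.

Fokianos, K., Leucht, A. and Neumann, M. (2020). On integrated $L^1$ convergence rate of an isotonic regression estimator for multivariate observations. *IEEE Trans. Inform. Theory* 66.

Ghosal, S. and van der Vaart, A. (2007). Convergence rates of posterior distributions for noniid observations. *Ann. Statist.* 35.

Han, Q., Wang, T., Chatterjee, S. and Samworth, R. (2019). Isotonic regression in general dimensions. *Ann. Statist.* 47.

Heo, J. and Jeong, S. (2026). RoBART: Bayesian additive regression trees with tree-specific rotations. arXiv:2610.10214.

Jeong, S. and Ročková, V. (2023). The art of BART: Minimax optimality over nonhomogeneous smoothness in high dimension. *J. Mach. Learn. Res.* 24.

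Mehlhorn, K. and Schmidt, E. (1982). Las Vegas is better than determinism in VLSI and distributed computing. *STOC*.

Ročková, V. and Saha, E. (2019). On theory for BART. *AISTATS*.

Ročková, V. and van der Pas, S. (2020). Posterior concentration for Bayesian regression trees and forests. *Ann. Statist.* 48.

Saha, E. (2023). Generalized Bayesian additive regression trees: Theory and software. arXiv:2304.12505.

Tan, Y. S., Agarwal, A. and Yu, B. (2022). A cautionary tale on fitting decision trees to data from additive models: Generalization lower bounds. *AISTATS*.

Wang, K. and Ghosal, S. (2023). Posterior contraction and testing for multivariate isotonic regression. *Electron. J. Stat.* 17.

---

# SUPPLEMENTARY MATERIALS

## A Preliminary Results with Proof

Lemmas A.1 and A.2 also hold, with the same constants and the same $n$, when the design is replaced by a subcube of the lattice.

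**Lemma A.1.**

*(i) For every $\zeta>0$ and all large $l$, uniformly in $n$,*
$$\Pi(L\ge l)\le\exp\{-l\max(1,(\kappa-\zeta)\log l)\}.$$

*(ii) A given tree with $K\ge2$ leaves and depth at most $\log_2n$ has prior probability at least $e^{-CK\log n}$. Under the Poisson prior, every tree partition with $K$ leaves has probability at least $(c/n)^K$.*

*Proof.* There are at most $4^K$ binary tree shapes with $K$ leaves. In each, at most $K/\log K$ nodes have depth below $d_K=\lfloor\log_2(K/\log K)\rfloor$. Under a branching prior, the probability of $K$ leaves is therefore at most
$$4^K\Big(\sup_{d\ge d_K}p_d\Big)^{K-1-K/\log K}.$$
For either kind of prior this probability is thus at most $C_\zeta e^{-\psi(K)}$, where $\psi(K)=K\max(2,(\kappa-\zeta/2)\log K)$. The function $\psi$ is convex on $[1,\infty)$, so $\sum_t\psi(K_t)\ge T\psi(L/T)$. Summing over the leaf counts $K_1,\dots,K_T$ proves (i).

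For a branching prior, (ii) follows from $\log(1/p_d)\le C(1+d)$, $\sup_{d\ge1}p_d<1$, and the fact that a node has at most $qm$ possible cuts. For the Poisson prior, a partition is determined by the tree shape, the cut directions and the leaf sizes. There are thus at most $(4q)^K\binom{n-1}{K-1}\le(4qn)^K/K!$ partitions with $K$ leaves. ∎

For $f_0$ with values in $[0,1]$, let
$$\mathcal K_R=\Big\{f:\max_i|f_i|\le2,\ \sum_i(f_i-f_{0i})^2\le R\Big\}.$$
The next lemma is the usual prior mass and testing argument. We count level sets instead of covering the heights, in the spirit of the VC methods of Baraud and Chen (2024).

**Lemma A.2.** *Let $R\ge\log n$.*

*(i) For every set $\mathcal B$ of forests and heights,*
$$\mathbb E_0\Pi(\mathcal B\mid Y)\le e^{-2R}+e^{CR}\,\Pi(\mathcal B)/\Pi(\mathcal K_R).$$

*(ii) If $\Pi(\mathcal K_R)\ge e^{-R}$, then, outside an event of expected posterior probability at most $Ce^{-2R}$,*
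$$L\le CR,\qquad \mathrm{LR}(f)\ge e^{-CR},\qquad\sum_i\min(1,|f_i-f_{0i}|^2)\le CR\log^2n.$$

*Proof.* Choose $s>0$ so small that $\eta(z_0)-s\{\eta(z)-\eta(z_0)\}$ stays in a compact subset of the interior of the parameter space, for $z_0\in[0,1]$ and $|z|\le2$. A Taylor expansion of $A$ gives $\mathbb E_0\mathrm{LR}(f)^{-s}\le e^{CR}$ on $\mathcal K_R$. By Jensen's and Markov's inequalities, with probability at least $1-e^{-2R}$,
$$\int\mathrm{LR}\,d\Pi\ge e^{-C_0R}\,\Pi(\mathcal K_R).\tag{5}$$
Since $\mathbb E_0\mathrm{LR}(f)=1$, this proves (i). Part (i) and Lemma A.1(i) give $L\le C_1R$. The bound on $\mathrm{LR}(f)$ follows directly from (5).

For the last bound, fix a dyadic $\gamma\in[n^{-1/2},1]$. There are at most $e^{CR\log n}$ forests with $L\le C_1R$. On each of them $f$ is linear in the heights, so the set $F=\{i:f_i-f_{0i}\ge\gamma\}$ takes at most $(n+1)^L$ values. In total there are at most $e^{CR\log n}$ such sets.

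For each of these sets with $\gamma^2|F|\ge C_2R\log n$, use the test that rejects when
$$\prod_{i\in F}P_{f_{0i}+\gamma}(Y_i)/P_{f_{0i}}(Y_i)\ge1.$$
By (1), its errors at the two simple hypotheses are at most $e^{-c\gamma^2|F|}$. The test is nondecreasing in each $Y_i$, and the family is stochastically increasing. Hence the same type II bound holds at every $f$ with $f\ge f_0+\gamma$ on $F$.

Treat negative deviations symmetrically, and take the maximum of all these tests over $F$ and $\gamma$. For large $C_2$, both errors of the combined test are at most $e^{-(C_0+3)R}$. By (5), outside an event of expected posterior probability $Ce^{-2R}$,
$$\gamma^2\#\{i:|f_i-f_{0i}|\ge\gamma\}\le2C_2R\log n$$
for all these $\gamma$. Summing over the $O(\log n)$ values of $\gamma$ finishes the proof. ∎

Call a forest *$(a,\Lambda)$-fragmented* if, in at least one of its trees, the leaves with at most $\Lambda$ design points together cover at least $an$ design points.

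**Lemma A.3.** *Fix $a\in(0,1)$, and suppose that $\Lambda\to\infty$ and $n/\Lambda\to\infty$. There is $c_1>0$ such that, with $\gamma=c_1\Lambda^{-1/2}$, the following event has expected posterior probability tending to zero: the forest is $(a,\Lambda)$-fragmented, $L\le n/\sqrt\Lambda$, and*
$$\mathrm{LR}(f)\ge e^{-n},\qquad\#\{i:|f_i-f_{0i}|\ge\gamma\}\le an/32.\tag{6}$$

*Proof.* By Chebyshev's inequality we may assume that $\sum_iD(Y_i,f_{0i})\le Cn$. Condition on a fragmented forest with $L\le n/\sqrt\Lambda$. Let $\pi_Y$ be the posterior density of its heights, and let $\mathcal A$ be the set of heights satisfying (6).

From the small leaves of the fragmented tree, greedily form $\nu=\lfloor an/(2\Lambda)\rfloor\ge an/(4\Lambda)$ disjoint groups, each covering between $\Lambda$ and $2\Lambda$ points. For $\xi\in\{-1,1\}^\nu$, let $\beta+\gamma\xi$ denote the result of adding $\gamma\xi_j$ to every height in group $j$.

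On $\mathcal A$ we have $\sum_iD(Y_i,f_i)=\sum_iD(Y_i,f_{0i})-\log\mathrm{LR}(f)\le Cn$. Assumptions 1 and 2 therefore give, for small $c_1$ and $\beta\in\mathcal A$,
$$\pi_Y(\beta+\gamma\xi)\,\pi_Y(\beta-\gamma\xi)\ge e^{-C\gamma^2n-C\gamma L}\,\pi_Y(\beta)^2\ge e^{-\nu/8}\,\pi_Y(\beta)^2.$$
Pairing $\xi$ with $-\xi$ and using the arithmetic–geometric mean inequality, we get
$$\sum_\xi\int_{\mathcal A+\gamma\xi}\pi_Y\ \ge\ 2^\nu e^{-\nu/16}\int_{\mathcal A}\pi_Y.\tag{7}$$

Suppose that $\beta'-\gamma\xi$ and $\beta'-\gamma\xi'$ both lie in $\mathcal A$. On every group where $\xi$ and $\xi'$ differ, the two functions differ by $2\gamma$. At each point of such a group, one of them has error at least $\gamma$. By (6), $\xi$ and $\xi'$ differ in at most $an/(16\Lambda)\le\nu/4$ places.

By Hoeffding's inequality, each $\beta'$ thus belongs to at most $2^\nu e^{-\nu/8}$ of the sets $\mathcal A+\gamma\xi$. This number bounds the left side of (7), so $\int_{\mathcal A}\pi_Y\le e^{-\nu/16}$. Averaging over forests proves the lemma. ∎

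## B Proof of Lemma 4.2

We take mixed differences of $g$ on small two-dimensional windows and compare the ranks of the resulting matrices with $\dim W$. Rank bounds for recursive partitions go back to Mehlhorn and Schmidt (1982). Here we need a local version for sums of trees, with the constant 2.

In this section $C$ depends only on $q$ and $T$, and $\theta$ is small. We may assume that $\dim W\le2N$. The leaves of one tree are linearly independent, so the forest has at most $2TN$ leaves.

Write a box as $B_0\times I\times J$, where $B_0$ has $q-2$ coordinates. We call $I\times J$ its *rectangle*, and identify a rectangle with its indicator matrix.

**Step 1: Reduction to planes.** Let $v\in\{0,\dots,k-2\}^{q-2}$ and $\tau\in\{0,1\}^{q-2}$. A box has *type* $(v,\tau)$ if
$$B_0\cap\big(v+\{0,1\}^{q-2}\big)=\{v+\tau\}.$$
Let $U_{v,\tau}$ be the span of the rectangles of the leaves of this type. We claim that, for each $\tau$,
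$$\sum_v\dim U_{v,\tau}\le\dim W.\tag{8}$$

By reflection it suffices to treat $\tau=\mathbf 1$. The type then says that $v+\mathbf 1$ is the smallest point of $B_0$. For each $v$, choose leaves whose rectangles form a basis of $U_{v,\mathbf 1}$. Suppose that the chosen leaves satisfy a nontrivial linear relation. Take $v$ minimal in the coordinatewise order among those involved, and restrict the relation to the plane $u=v+\mathbf 1$. Only the leaves chosen for $v$ remain, which is a contradiction. This proves (8).

**Step 2: Windows.** Tile $\mathbb Z^2$ by squares with $S=\lfloor\ell/2\rfloor$ points per side, using a uniformly random offset. A *window* $\Omega$ is a square contained in $\{0,\dots,k-1\}^2$. Its *border* consists of its outermost rows and columns. Put $\Omega_v=(v+\{0,1\}^{q-2})\times\Omega$.

A box is *active* at $(v,\Omega)$ if each of its $q$ sides meets the corresponding side of $\Omega_v$ in a nonempty proper subset. Let $b(v,\Omega)$ count the active leaves whose rectangles meet the border of $\Omega$.

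A leaf is active at no more than $2^q$ pairs. If it has at most $\theta\ell$ points, its rectangle meets a border with probability at most $C\theta$. By hypothesis 1,
$$\mathbb E\sum_{v,\Omega}b(v,\Omega)\le C\theta N.\tag{9}$$

Let $\Delta_j$ be the forward difference in direction $j$. For a function $g$ on $G$, let $\Gamma_g(v,\Omega)$ be the matrix with entries $\Delta_1\cdots\Delta_qg(v,x,y)$, indexed by those $(x,y)$ for which both $(x,y)$ and $(x+1,y+1)$ lie in $\Omega$.

**Step 3: An upper bound on the ranks.** Fix $(v,\Omega)$. Restrict all trees to $\Omega_v$, and suppress cuts with an empty side. Let $U_+$ and $U_-$ be the spans of the restricted rectangles of the active leaves whose types have $\sum_j\tau_j$ even and odd, respectively. Put $U=U_++U_-$.

Roots are inactive, and children of active nodes are active. Call an inactive node with an active child a *seed*. A seed has a full side only in the direction of its cut, so both of its children are active. Every active node descends from a seed, and the seeds of one tree are disjoint. Let $Z\subset U$ be the span of the rectangles of all seeds.

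If a seed is cut in one of the first $q-2$ directions, its children have the same rectangle and types of opposite parity. That rectangle therefore lies in $U_+\cap U_-$. Every other seed stretches across $\Omega$, so it contains an active leaf that meets the border. Hence $\dim Z\le\dim(U_+\cap U_-)+b(v,\Omega)$, and
$$\dim U+\dim Z\le\dim U_++\dim U_-+b(v,\Omega).\tag{10}$$

Let $U',Z'$ be the images of $U,Z$ under summation over $y$, and let $U'',Z''$ be their images under summation over $x$. We claim that the induced map
$$U/Z\longrightarrow U'/Z'\oplus U''/Z''$$
is onto. Suppose that a seed or active node with rectangle $I\times J$ is cut in direction $x$, with $I=I_1\cup I_2$. Put $\chi=\mathbf 1_{I_1}/|I_1|-\mathbf 1_{I_2}/|I_2|$. Then $\chi\otimes\mathbf 1_J\in U$, and its two marginal sums are $(|J|\chi,0)$. Both $\mathbf 1_{I_1}$ and $\mathbf 1_{I_2}$ lie in the span of $\mathbf 1_I$ and $\chi$. By induction down from the seeds, these vectors $\chi$ span $U'$ modulo $Z'$. Cuts in direction $y$ give the second summand in the same way, which proves the claim.

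Since $\dim Z'\le\dim Z$ and $\dim Z''\le\dim Z$, the claim gives
$$\dim U+\dim Z\ge\dim U'+\dim U''.\tag{11}$$
The space $U$ is spanned by rectangles, so $U\subset U'\otimes U''$. The right side of (11) is therefore at least twice the rank of any matrix in $U$.

Inactive leaves contribute zero to $\Gamma_g$. For $g\in W$, the matrix $\Gamma_g$ is thus obtained from a matrix in $U$ by differencing rows and columns, which cannot increase the rank. By (10) and (11),
$$2\operatorname{rank}\Gamma_g(v,\Omega)\le\dim U_++\dim U_-+b(v,\Omega).$$

All but $b(v,\Omega)$ of the active leaves have their entire rectangles inside $\Omega$. Rectangles inside different windows have disjoint supports. Summing over $\Omega$ and $v$, and using (8) for each of the $Q$ values of $\tau$, we obtain
$$2\sum_{v,\Omega}\operatorname{rank}\Gamma_g(v,\Omega)\le Q\dim W+2\sum_{v,\Omega}b(v,\Omega).\tag{12}$$

**Step 4: A lower bound on the ranks.** The difference $\Delta_{q-1}\Delta_q\phi(u,x,y)$ vanishes unless both
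$$s=\frac{x+1+\rho(u)}Q\quad\text{and}\quad t=\frac{y+1+\rho(u)}Q$$
are integers. In that case it equals $\mathbf 1\{\ell\mid s+t\}-\mathbf 1\{\ell\mid s+t-1\}$. For fixed $v$, the $Q$ numbers $\rho(v+\tau)$ are distinct modulo $Q$. The planes $u=v+\tau$ therefore contribute to disjoint sets of rows and columns of $\Gamma_\phi(v,\Omega)$.

Fix an integer $r\ge2$. For each $v$ and $\tau$, *mark* the entries at which $s$ and $t$ are integers with $\ell\mid s+t$ and $r\nmid s$. Let $\mu(v,\Omega)$ count the marked entries of $\Gamma_\phi(v,\Omega)$.

For each $(v,\tau)$, at least $(1-1/r-C\theta)k^2/(Q^2\ell)$ marked entries lie at distance more than $S$ from the boundary of $\{0,\dots,k-1\}^2$. Each belongs to the matrix of some window with probability at least $1-2/S$. Hence
$$\mathbb E\sum_{v,\Omega}\mu(v,\Omega)\ge(1-1/r-C\theta)\,QN.\tag{13}$$

For fixed $\tau$, the sum $s+t$ varies by at most $\ell/2$ within a window. The marked entries for that $\tau$ thus lie on one antidiagonal. Take the submatrix of $\Gamma_\phi(v,\Omega)$ on the rows and columns of all marked entries. After reordering, it is block diagonal with blocks of size less than $r$. Up to sign, each block has $1$ on the diagonal, $-1$ just below it, and zeros elsewhere. Its inverse is a triangular matrix of ones, so all $\mu(v,\Omega)$ singular values of the submatrix are at least $1/r$.

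Write $g=\phi+e+e'$, where $e=(g-\phi)\mathbf 1\{|g-\phi|\le1\}$. By hypothesis 2, $\sum_Ge^2\le\theta N$, and $e'$ is supported on at most $\theta N$ points. The Eckart–Young theorem gives
$$\operatorname{rank}\Gamma_{\phi+e}(v,\Omega)\ge\mu(v,\Omega)-r^2\|\Gamma_e(v,\Omega)\|_F^2.$$
Each $\Delta_j$ has operator norm at most 2, so the squared Frobenius norms sum to at most $4^q\theta N$. Each point in the support of $e'$ changes at most $Q$ of the matrices, each by a matrix of rank at most one. Therefore
$$\sum_{v,\Omega}\operatorname{rank}\Gamma_g(v,\Omega)\ge\sum_{v,\Omega}\mu(v,\Omega)-Cr^2\theta N.$$

Combine this with (12), take expectations, and use (9) and (13). The result is
$$\dim W\ge(2-2/r-Cr^2\theta)N.$$
Choose $r\ge4/\zeta$, and then $\theta$ small enough. ∎

## C Proof of Main Results

### C.1 Theorems 4.1 and 4.6

For $f_0\in\mathcal M$, let $\omega_B$ be its oscillation over the design points of a cube $B$. The dyadic cubes with $s$ points per side form at most $q(m/s)^{q-1}$ diagonal chains. By monotonicity, the oscillations along each chain sum to at most one. Thus
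$$\sum_{B\text{ of side }s}\omega_B\le q(m/s)^{q-1}.\tag{14}$$

**Theorem 4.1.** Split the lattice into $2^q$ equal cubes. Continue splitting each cube of side $s$ as long as $s^q\omega_B^2>1$. By (14), this condition holds for at most $\min\{(m/s)^q,\ qm^{q-1}s^{1-q/2}\}$ cubes of side $s$. Summing over dyadic $s$, the resulting tree has $O(K_n)$ leaves, where
$$K_n=n^{1/3}\ \ (q=1),\qquad K_n=n^{1/2}\log n\ \ (q=2),\qquad K_n=n^{1-1/q}\ \ (q\ge3).$$
On each leaf, a constant in $[0,1]$ approximates $f_0$ with total squared error at most one.

Use this partition for the first tree, with heights within $n^{-1/2}$ of these constants. Give each other tree one cut and heights within $n^{-1/2}$ of zero. By Lemma A.1(ii), $\Pi(\mathcal K_R)\ge e^{-R}$ for $R=CK_n\log n$. Lemma A.2(ii) and (1) give $\bar H_n^2\le CK_n\log^3n/n$, as required. ∎

**Theorem 4.6.** The posterior factorizes over the cubes $B$ of side $\sigma$. On each cube, Lemma A.2(ii) has failure probability at most $Cn^{-2}$, so we may apply it to all cubes at once.

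The preceding construction, started separately in each cube, uses $O(K_n+(m/\sigma)^q)=O(K_n)$ leaves in total. This gives the bound on $\bar H_n$.

For $H_n$, approximate $f_0$ on $B$ by a constant, using one cut in each tree. Lemma A.2(ii) then applies with $R=C(\log n+\sigma^q\omega_B^2)$. By the Cauchy–Schwarz inequality,
$$\sum_{i\in B}\min(1,|f_i-f_{0i}|)\le C\big(\sigma^{q/2}+\sigma^q\omega_B\big)\log^{3/2}n.$$
Summing and using (1) and (14) gives $H_n\le C(\sigma^{-q/2}+\sigma/m)\log^{3/2}n$. Both terms in parentheses are of order $n^{-1/(q+2)}$. ∎

### C.2 Theorems 4.3 and 4.4

**The true function.** We include a background function, which is needed for Theorem 4.5. Fix a power of two $j_0$, and a function $g_0\in\mathcal M$ that is constant on the dyadic cubes of side $1/j_0$ and has minimum $b_0>0$. For Theorems 4.3 and 4.4 one may take $j_0=1$ and $g_0=1$.

Fix $\mu\in[0,1/(q+2))$, with $\mu=0$ in the case of the Poisson prior, such that
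$$\mu\{5q+6-2\kappa(q-2)\}>3-2\kappa(q-1).\tag{15}$$
Choose powers of two $M\asymp n^\mu\log n$ and $w$ with $V=w^q\asymp M^2\log^4n$. Put
$$k=\frac m{j_0w},\qquad\ell=\frac kM,\qquad\delta=\frac{b_0}{2M},$$
and define $\phi$ and $N$ by (2). Then $V\delta^2\asymp\log^4n$ and $N\asymp n/(V\ell)$. Up to factors $n^{o(1)}$,
$$V=n^{2\mu},\qquad\ell=n^{\{1-(q+2)\mu\}/q},\qquad N=n^{\{q-1-(q-2)\mu\}/q}.\tag{16}$$

On the corner cube $\{0,\dots,kw-1\}^q$, set $f_{0i}=\delta\,\phi(\lfloor i/w\rfloor)$, with the floor taken coordinatewise. Elsewhere set $f_0=g_0$. Extend $f_0$ to be constant on the lattice cells of side $1/m$. Since $0\le\delta\phi\le b_0$, we have $f_0\in\mathcal M$.

We will show that, for some $c>0$,
$$\mathbb E_0\,\Pi\Big(\#\{i:|f_i-f_{0i}|\ge c(V\ell)^{-1/2}\}\le cn\mid Y\Big)\to0.\tag{17}$$

**Step 1: Prior mass of the column trees.** Build the first tree in four stages:

1. Separate the $j_0^q$ background cubes.
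2. In the corner cube, separate the values of $u$.
3. Separate the columns.
4. Cut each column at the jumps of $f_0$.

At each stage, and within it in each direction, use a middle one of the remaining cuts. The tree has $(1+o(1))N$ leaves and depth at most $\log_2N+C$. Only $o(N)$ of its cuts precede the last stage.

Allow each cut of the last stage to move upward by any of $0,\dots,w'-1$ lattice steps, where $w'=\lceil w/\log^4n\rceil$. All pieces have length at least $w$, so this produces distinct valid trees. Moving one cut adds at most $QV\delta^2/\log^4n\le C$ to the squared error.

Take the heights of this tree within $(V\ell)^{-1/2}$ of the values of $f_0$ on the original pieces. Give each other tree one cut and heights within $n^{-1/2}$ of zero. All the resulting functions lie in $\mathcal K_{CN}$.

Under a branching prior, the contributions to the negative log probability are bounded as follows, each up to $o(N\log n)$.

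- The decisions to split cost $\kappa N\log N$. The directions, the decisions to stop and the cut positions in the first three stages are negligible.
- In the last stage, a node made of $j$ pieces has at most $(j+1)Q\ell w$ available positions. Under balanced bisection, the sum of $\log(j+1)$ over these nodes is $O(N)$. The positions therefore cost $N\log(\ell w)$. Summing over the allowed moves reduces this to $N\log\ell$.
- The heights cost $\frac12N\log(V\ell)$.

Hence
$$-\log\Pi(\mathcal K_{CN})\le N\Big\{\kappa\log N+\tfrac32\log\ell+\tfrac12\log V+o(\log n)\Big\}.\tag{18}$$
Under the Poisson prior, Lemma A.1(ii) shows that the unmoved partition costs at most $(1+o(1))N\log n$. Since $\mu=0$, we have $\log n=\log N+\log\ell+o(\log n)$. Thus (18) holds in this case too, with $\kappa=1$.

Apply Lemma A.2(ii) with $R=CN\log n$. With expected posterior probability tending to one,
$$L\le CN\log n,\qquad\mathrm{LR}(f)\ge e^{-n},\qquad\sum_i\min(1,|f_i-f_{0i}|^2)\le CN\log^3n.\tag{19}$$

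**Step 2: Forests that are not fragmented have large dimension.** Fix a small $\zeta>0$, and take $\theta$ from Lemma 4.2. Put $\Lambda=2Tn/(\theta N)\asymp V\ell$. In any forest, at most $\theta N/2$ leaves have more than $\Lambda$ design points.

The $V$ grids $G_o=o+wG$, for $o\in\{0,\dots,w-1\}^q$, partition the corner cube. On each of them $f_0=\delta\phi$. Let $W_o$ be the span of the leaf indicators restricted to $G_o$.

Suppose that (19) holds and that the forest is not $(a,\Lambda)$-fragmented. Its leaves with at most $\Lambda$ points then have total size less than $Tan$. On average over $o$, the number of these leaves having more than $\theta\ell$ points in $G_o$ is at most $Tan/(V\theta\ell)$. Choose the constant $a>0$ so that this is at most $\theta N/6$. By (19), we also have
$$\frac1V\sum_o\sum_{i\in G_o}\min\big(1,|f_i-f_{0i}|^2/\delta^2\big)\le\frac{CN\log^3n}{V\delta^2}=O\Big(\frac N{\log n}\Big).$$

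By Markov's inequality, for some $o$ both quantities are at most three times these bounds. For large $n$, Lemma 4.2 applies on this $G_o$ with $g=f/\delta$. The forest and its heights therefore belong to
$$\mathcal B_o=\Big\{\dim W_o\ge N',\ \ \#\{i\in G_o:|f_i-f_{0i}|>\delta\}\le\zeta N\Big\},\qquad N'=\lceil(2-\zeta)N\rceil.$$

**Step 3: Large dimension has small posterior probability.** Fix a forest with $\dim W_o\ge N'$. It has $L\ge N'$. Choose $N'$ points of $G_o$ at which the evaluations are linearly independent on $W_o$. On $\mathcal B_o$, some $N''=N'-\lfloor\zeta N\rfloor$ of these points have error at most $\delta$.

There are at most $2^{N'}$ choices of these $N''$ points. For each choice, select $N''$ leaves whose incidence matrix with the points is nonsingular. This matrix has integer entries, so its determinant has absolute value at least one. Given the other heights, the values of $f$ at the selected points thus have joint prior density at most $\|\pi\|_\infty^{N''}$. Consequently,
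$$\Pi(\mathcal B_o)\le\Pi(L\ge N')\,2^{N'}\big(2\|\pi\|_\infty\delta\big)^{N''}.$$
Now use Lemma A.1(i) and $\log(1/\delta)=\frac12\log V-O(\log\log n)$. For large $n$,
$$-\log\Pi\Big(\bigcup_o\mathcal B_o\Big)\ge N\big\{2\kappa\log N+\log V-C\zeta\log n\big\},\tag{20}$$
where $C$ does not depend on $\zeta$.

By (16), the main terms in braces in (20) and (18) differ by
$$\kappa\log N+\tfrac12\log V-\tfrac32\log\ell=\frac{\mu\{5q+6-2\kappa(q-2)\}-3+2\kappa(q-1)+o(1)}{2q}\,\log n.$$
The limiting coefficient is positive by (15). For small enough $\zeta$ we obtain
$$\Pi\Big(\bigcup_o\mathcal B_o\Big)\Big/\Pi(\mathcal K_{CN})\le e^{-cN\log n}.$$
Lemma A.2(i) with $R=CN$ shows that $\bigcup_o\mathcal B_o$ has expected posterior probability tending to zero. By Step 2, the forest is $(a,\Lambda)$-fragmented with expected posterior probability tending to one.

**Step 4: Conclusion.** By (16), $\Lambda$ and $n/\Lambda$ are both at least positive powers of $n$. In particular $CN\log n\le n/\sqrt\Lambda$ for large $n$. Lemma A.3 and (19) now prove (17). By (1), also $H_n(f,f_0)\ge c(V\ell)^{-1/2}$ with expected posterior probability tending to one.

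For Theorem 4.3, take $\mu=0$, which satisfies (15). Then $V\ell\le Cm\log^5n$, so $\varepsilon_n=o((V\ell)^{-1/2})$.

For Theorem 4.4, condition (15) reads $\mu>\mu_*$, where
$$\mu_*=\frac{3-2\kappa(q-1)}{5q+6-2\kappa(q-2)}\ge0.$$
The inequality $\mu_*<1/(q+2)$ reduces to $2q+2\kappa q^2>0$, so admissible values of $\mu$ exist. By (16),
$$(V\ell)^{-1/2}=n^{-e(\mu)+o(1)},\qquad e(\mu)=\frac{1+(q-2)\mu}{2q}.$$
The function $e(\cdot)$ is strictly increasing, with $e(\mu_*)=e_*$ and $e(1/(q+2))=1/(q+2)$. Thus $e_*<1/(q+2)$. Given $e>e_*$, choose an admissible $\mu$ with $e(\mu)<e$. Again $\varepsilon_n=o((V\ell)^{-1/2})$, and (3) and (4) follow. ∎

### C.3 Theorem 4.5

The class $\mathcal M$ is complete in the $L_1$ pseudometric. Let $\mathcal O_j$ be the interior of the set of $f_0\in\mathcal M$ such that
$$\mathbb E_0\Pi\big(H_n(f,f_0)\le\varepsilon_n\mid Y\big)<1/j\quad\text{for some }n\ge j.$$
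By Baire's theorem, it suffices to show that each $\mathcal O_j$ is dense.

The background functions $g_0$ of Section C.2 are dense in $\mathcal M$, and $j_0$ may be taken arbitrarily large. The constructed function satisfies $\|f_{0,n}-g_0\|_1\le j_0^{-q}$. Since $\varepsilon_n=o((V\ell)^{-1/2})$, we can fix $n\ge j$ so that, under $f_{0,n}$, the expected posterior mass of $\{H_n(f,f_{0,n})\le2\varepsilon_n\}$ is below $1/(2j)$.

The function $f_{0,n}$ is constant near every design point. If monotone functions converge to it in $L_1$, they therefore converge to it at each design point. Their data distributions then converge in total variation, and their $H_n$ distances to $f_{0,n}$ tend to zero. By the triangle inequality, $f_{0,n}\in\mathcal O_j$. ∎

### C.4 Corollary 5.1

For a product $B$ of dyadic intervals of the lattice, put $Z_B=|B|^{-1/2}\sum_{i\in B}(Y_i-f_{0i})$. In the Gaussian model, $\partial\hat f_i/\partial Y_j=\operatorname{Cov}(f_i,f_j\mid Y)$. Stein's identity gives
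$$\mathbb E_0\sum_BZ_B\sum_{i\in B}(\hat f_i-f_{0i})=\mathbb E_0\sum_B|B|^{-1/2}\operatorname{Var}\Big(\sum_{i\in B}f_i\mid Y\Big).\tag{21}$$

Every leaf $B'$ contains such a box $B$ with $|B|\ge4^{-q}|B'|$. Condition on the data, the forest and all heights except that of $B'$. If the prior variance of a height is $\tau^2$, the conditional variance of $\sum_{i\in B}f_i$ is $|B|^2/(|B'|+\tau^{-2})\ge c|B|$.

In a fragmented forest, the small leaves of one tree satisfy $\sum|B'|^{1/2}\ge an/\sqrt\Lambda$, and they give distinct boxes $B$. By the law of total variance and Step 3 of Section C.2, the right side of (21) is at least $cn/\sqrt\Lambda$.

Each design point belongs to $(1+\log_2m)^q$ dyadic boxes. The left side of (21) is therefore at most
$$C\log^qn\ \mathbb E_0\Big[\max_B|Z_B|\sum_i|\hat f_i-f_{0i}|\Big].$$
There are at most $2^qn$ boxes, so $\max_B|Z_B|\le C\sqrt{\log n}$ except with probability $n^{-10}$. The vector $\hat f$ is an average of ridge regression fits, so $\|\hat f\|_2\le\|Y\|_2$. By the Cauchy–Schwarz inequality, the exceptional event contributes $o(1)$. Hence
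$$\mathbb E_0\frac1n\sum_i|\hat f_i-f_{0i}|\ge c\Lambda^{-1/2}(\log n)^{-q-1/2}.$$
Since $\Lambda\asymp V\ell$ and $\varepsilon_n=o((V\ell)^{-1/2})$, the corollary follows. ∎
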